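# A Short Convergence Proof for SGD with Error Reset

Claude

*Autonomous unpublished manuscript*

## Abstract

Communication-efficient SGD with Error Reset (CSER), due to Xie et al., compresses gradients at every iteration and compresses the accumulated errors every $H$ iterations. We give a short, self-contained proof of its main convergence theorem for smooth non-convex problems. The key observation is that any $H$ consecutive iterations contain a reset. The largest root-mean-square error $M$ therefore satisfies one linear inequality, $M\le\rho M+Hb$, where $\rho$ is the contraction of a reset and $b$ bounds the error added per iteration. This inequality replaces both compression estimates of the original analysis. The proof covers the same compressors and step sizes, and improves the compression term by a factor of up to 2.

## 1 Introduction

Distributed Stochastic Gradient Descent (SGD) can save communication by sending shorter messages or by sending them less often. CSER [1] does both. Each worker keeps the unsent part of its gradient in its own model, and the workers periodically remove part of the resulting disagreement.

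The main theorem of Xie et al. [1, Theorem 1] states that CSER satisfies the usual error bound of non-convex SGD, plus a compression term of order $\eta^2$, where $\eta$ is the step size. Its proof takes several pages, mostly spent on the compression term. The disagreement is estimated twice: once at the reset times, and once between them.

In this paper, we show that one estimate is enough. We compare the error at an arbitrary time with the error $H$ iterations earlier, using unsquared norms. The position of the reset inside this window does not matter. What remains is the standard descent step of SGD.

Our contributions are the following:

- We prove the main theorem of [1], including the sharper form in its appendix, from one identity, one scalar inequality and one descent step. The whole proof is in Appendix B.1.
- The same argument gives a compression constant that is never larger, and covers randomized compressors and irregular reset times.
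- We extend the argument to Nesterov's momentum. This repairs a lost factor of $\eta$ in the momentum analysis of [1], at the cost of a factor of at most 2 in one term of that secondary bound.

## 2 Related work

The only earlier proof of the theorem that we know is that of Xie et al. [1, Appendix B]. It has four stages:

1. An induction shows that the local model minus the local error is common to all workers.
2. The squared error at reset times is bounded in three cases. Following the error-feedback argument of Karimireddy et al. [2], this uses Young's inequality with a free parameter and a geometric series. The parameter is then optimized.
3. Each local model is unrolled back to the latest reset. Its distance from the average is split into two parts, which are bounded separately.
4. A descent inequality is summed over time.

We keep the content of stages 1 and 4 and claim no novelty for them. Our Lemma 1 combines Lemma 1 of [1] with the update of the average, in the spirit of perturbed-iterate analysis [3, 2]. The descent step is that of SGD [4] with a biased gradient, as in [5, 6]. Our simplification replaces stages 2 and 3.

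Its ingredients have precedents. Bystrov et al. [7, Lemma 3] and Moayedikia [8] bound the error buffers of other algorithms by unrolling a recursion for unsquared norms. Importing their argument would shorten stage 2 but leave stage 3, since it controls the buffer only when it is compressed. Contracting over a window and then taking a maximum over time is a small-gain argument, which Nedić, Olshevsky and Shi [9] use for optimization over time-varying graphs. We apply this idea to the root-mean-square error of a single worker. Table 1 compares the three routes.

**Table 1:** Steps needed to bound the disagreement between workers.

| | Young's inequality with a tuned parameter | Unrolled series | Second estimate between resets |
|---|:-:|:-:|:-:|
| Xie et al. [1] | ✓ | ✓ | ✓ |
| [1] with the recursion of [7, 8] | | ✓ | ✓ |
| **This paper** | | | |

Nearby convergence results do not contain the theorem. Stich and Karimireddy [10] analyze error feedback and local SGD without bounded gradients, but their step sizes shrink with the compression quality or the delay. Xu and Huang [11] analyze a method related to the case $H=1$, with an additive compressor and $\eta\le 1/(4L)$.

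## 3 Methodology

A group of $n$ workers minimizes $F=\frac1n\sum_{i\in[n]}F_i$ over $\mathbb R^d$, where $F_i(x)=\mathbb E_{z\sim\mathcal D_i}f(x;z)$. The distributions $\mathcal D_i$ may differ. A bar denotes the average over workers, as in $\bar x_t=\frac1n\sum_i x_{i,t}$. For a random vector $v$, we write

$$|v|=\sqrt{\mathbb E\|v\|^2}.$$

This is the $L^2$ norm, so it satisfies the triangle inequality.

**Definition 1** ([2, 1]). A possibly randomized map $\mathcal C:\mathbb R^d\to\mathbb R^d$ is a *$\delta$-approximate compressor* if $\mathbb E\|v-\mathcal C(v)\|^2\le(1-\delta)\|v\|^2$ for every fixed $v$.

Each compression round uses fresh randomness, which the workers may share. Thus $|v-\mathcal C(v)|\le\sqrt{1-\delta}\,|v|$ also holds for the random inputs below.

### 3.1 SGD with error reset

CSER uses an integer $H\ge1$ and two compressors $\mathcal C_1,\mathcal C_2$, with parameters $\delta_1\in(0,1]$ and $\delta_2\in[0,1]$. Algorithm 1 is Algorithm 2 of [1] with its synchronization subroutine written out. Each compressed vector is computed once and reused.

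> **Algorithm 1 (CSER).** Start from $x_{i,0}=x_0$ and $e_{i,0}=0$. For $t=1,\dots,T$, each worker $i$ does the following.
>
> 1. Draw $z_{i,t}\sim\mathcal D_i$. Set $g_{i,t}=\nabla f(x_{i,t-1};z_{i,t})$ and $r_{i,t}=g_{i,t}-\mathcal C_2(g_{i,t})$.
> 2. *Gradient step.* Set
> $$x_{i,t-\frac12}=x_{i,t-1}-\eta\Big(r_{i,t}+\frac1n\sum_j\mathcal C_2(g_{j,t})\Big),\qquad e_{i,t-\frac12}=e_{i,t-1}-\eta r_{i,t}.$$
> 3. *Reset.* Let $c_{i,t}=\mathcal C_1(e_{i,t-\frac12})$ if $H$ divides $t$, and $c_{i,t}=0$ otherwise. Set
> $$x_{i,t}=x_{i,t-\frac12}-c_{i,t}+\bar c_t,\qquad e_{i,t}=e_{i,t-\frac12}-c_{i,t}.$$

The average model moves by uncompressed gradients, and the errors record the disagreement at every iteration.

**Lemma 1** (cf. [1, Lemma 1]). For all $i$ and $t$,

$$\bar x_t=x_0-\eta\sum_{s=1}^t\bar g_s,\qquad x_{i,t}-\bar x_t=e_{i,t}-\bar e_t .$$

### 3.2 Momentum variant

M-CSER [1, Algorithm 4] keeps buffers $m_{i,t}=\beta m_{i,t-1}+g_{i,t}$, where $m_{i,0}=0$ and $\beta\in[0,1)$. It uses $\beta m_{i,t}+g_{i,t}$ in place of $g_{i,t}$ in the residual and in the gradient step. It also multiplies by $\eta$ before compressing. This amounts to replacing $\mathcal C_2$ by $v\mapsto\mathcal C_2(\eta v)/\eta$, which is again $\delta_2$-approximate.

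## 4 Convergence analysis

### 4.1 Assumptions

We use the hypotheses on which the proof in [1] relies.

**Assumption 1.** Each $F_i$ is $L$-smooth, meaning that $\nabla F_i$ is $L$-Lipschitz. In particular,

$$F_i(y)\le F_i(x)+\langle\nabla F_i(x),y-x\rangle+\tfrac L2\|y-x\|^2 .$$

**Assumption 2.** Given the history before iteration $t$, the gradients $g_{1,t},\dots,g_{n,t}$ are independent, with means $\nabla F_i(x_{i,t-1})$. They satisfy $\mathbb E\|g_{i,t}-\nabla F_i(x_{i,t-1})\|^2\le V_1$ and $\mathbb E\|g_{i,t}\|^2\le V_2$.

**Assumption 3.** $F$ attains its minimum at some $x_*$. We write $\Delta=F(x_0)-F(x_*)$.

In [1], $V_2=V_1+V_1'$, where $V_1'$ bounds the squared norm of the mean. The smoothness assumption there displays only the quadratic upper bound, but the proof also uses the Lipschitz property. Appendix A.3 shows that the theorem is false with the upper bound alone.

### 4.2 Main results

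All proofs are in Appendix B. Put

$$\rho=\sqrt{1-\delta_1},\qquad K=\frac{(1-\delta_2)H^2}{(1-\rho)^2}.$$

The next lemma is our only estimate on the compressors.

**Lemma 2.** For all $i$ and all $0\le t\le T$, we have $\mathbb E\|e_{i,t}\|^2\le K\eta^2V_2$.

**Theorem 1.** Under Assumptions 1–3, for $0<\eta\le1/L$ and every $T\ge1$, CSER satisfies

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\bar x_{t-1})\|^2\le\frac{2\Delta}{\eta T}+\frac{\eta LV_1}{n}+K\eta^2L^2V_2 .$$

The linear speedup in the number of workers follows by choosing the step size.

**Corollary 1.** Let $C\ge K$, $\gamma>0$ and $\eta=\min\Big\{\frac{\gamma}{\sqrt{T/n}+(CT)^{1/3}},\frac1L\Big\}$. Then the bound of Theorem 1 is at most

$$\frac{2\Delta/\gamma+\gamma LV_1}{\sqrt{nT}}+\frac{C^{1/3}(2\Delta/\gamma+\gamma^2L^2V_2)}{T^{2/3}}+\frac{2L\Delta}{T}.$$

With the other parameters fixed, this is $\mathcal O(1/\sqrt{nT})$ for $T\ge n^3$.

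We now compare Theorem 1 with the original statement.

**Remark 1.** The first two terms of Theorem 1 are exactly those in [1, Appendix B]. For the third, use $\frac1{1-\rho}=\frac\rho{1-\rho}+1$ and $\delta_1=1-\rho^2\le2(1-\rho)$ to get

$$\frac1{(1-\rho)^2}\le2\left[\frac{1-\delta_1}{(1-\sqrt{1-\delta_1})^2}+1\right]\le2\left[\frac{4(1-\delta_1)}{\delta_1^2}+1\right].$$

After multiplication by $(1-\delta_2)\eta^2H^2L^2V_2$, these are the compression terms of Theorem 1, of the appendix of [1], and of the main text of [1], respectively. So Theorem 1 implies both original forms. The gain is a factor of 2 at $\delta_1=1$, and tends to 2 as $\delta_1\to0$.

**Remark 2.** The proof needs only that any $H$ consecutive iterations contain a reset. It applies unchanged to every fixed schedule with this property.

The same two lemmas handle momentum.

**Theorem 2.** Let $\lambda=\eta/(1-\beta)$. Under Assumptions 1–3, if $0<\lambda L<1$, then M-CSER satisfies

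$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\bar x_{t-1})\|^2\le\frac{2\Delta}{\lambda T}+\frac{\lambda LV_1}{n}+\left[K+\frac{\beta^4}{(1-\beta)^2(1-\lambda L)}\right]\lambda^2L^2V_2 .$$

**Corollary 2.** Let $C\ge K+1$, $\gamma>0$, $\eta=\min\Big\{\frac{\gamma}{\sqrt{T/n}+(CT)^{1/3}},\frac12\Big\}$ and $T\ge\frac{4\gamma^2L^2n}{(1-\beta)^2}$. With the other parameters fixed, the bound of Theorem 2 is $\mathcal O(1/\sqrt{nT}+T^{-2/3})$, which is $\mathcal O(1/\sqrt{nT})$ for $T\ge n^3$.

**Remark 3.** Theorem 2 of [1] requires $\lambda L\le\frac12$ and states the $\beta^4$ term without our factor $1/(1-\lambda L)\le2$. We do not prove that exact constant, and the argument in [1] does not establish it either. Its final rearrangement multiplies $\frac{\eta^2\beta^4L^2V_2}{2(1-\beta)^5}$ by $\frac{2(1-\beta)}{\eta}$ but keeps the power $\eta^2$. The correct product is of order $\eta$, with no factor $1/n$, which is too large for a linear speedup. Our Theorem 2 restores the order $\eta^2$.

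## 5 Conclusion

We proved the main convergence theorem of CSER by adding one identity and one scalar inequality to the usual analysis of SGD. Comparing root-mean-square errors across a sliding window removes the need to treat reset times separately, and loses nothing in the constants.

## Broader Impact

This work concerns the analysis of an existing algorithm. A shorter proof should make its guarantee easier to check and to teach.

# Appendix

## A Special cases

Nothing in this section is used in the proofs.

### A.1 SGD and local SGD

If $\delta_2=1$, then $K=0$ and Theorem 1 is the usual bound for synchronous SGD. If $\mathcal C_2=0$ and $\mathcal C_1$ is the identity, CSER is local SGD and $K=H^2$.

### A.2 Scaling compressors

Take two workers with constant scalar gradients $\pm\sqrt{V_2}$, and let $\mathcal C_k(v)=(1-\sqrt{1-\delta_k})v$. Put $b=\eta\sqrt{(1-\delta_2)V_2}$. Each gradient step adds exactly $b$ to the size of the error, and each reset multiplies it by $\rho$. Its size just after a reset therefore tends to $\rho Hb/(1-\rho)$, and its supremum over all times is $Hb/(1-\rho)-b$. Lemma 2 gives $|e_{i,t}|\le Hb/(1-\rho)$, so it is sharp up to the error of one iteration.

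### A.3 One-sided smoothness

Take $n=H=2$, $d=L=1$, $\eta=1/20$ and $x_0=0$. Use exact gradients, $\mathcal C_2=0$, and the identity for $\mathcal C_1$. Let $F_2(x)=2x$. Let $F_1'$ interpolate linearly between the points

$$(-3,-3),\quad(-1,-1),\quad(0,-1),\quad(\eta,-3),\quad(\eta+2,-1),$$

and be constant beyond them.

All slopes of $F_1'$ are at most 1, so both functions satisfy the quadratic upper bound with $L=1$. We have $V_1=0$ and $V_2=9$. Also, $F$ has a minimum, because $F'=-\frac12$ far to the left and $F'=\frac12$ far to the right.

The local models move from $(0,0)$ to $(\eta,-2\eta)$, then to $(4\eta,-4\eta)$, and are reset to $(0,0)$. Thus $\bar x_t$ alternates between $0$ and $-\eta/2$, and $F'(\bar x_t)^2=\frac14$ for all $t$. The bound of [1, Theorem 1] tends to $72\eta^2=0.18<\frac14$ as $T\to\infty$. Hence the quadratic upper bound alone does not suffice.

## B Proofs

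All expectations below are finite, since the iterates are square-integrable and $F$ grows at most quadratically.

### B.1 The main theorem

**Proof of Lemma 1.** Follow the vector $x_i-(e_i-\bar e)$, which starts at $x_0$. The gradient step changes it by

$$-\eta\Big(\bar r_t+\frac1n\sum_j\mathcal C_2(g_{j,t})\Big)=-\eta\bar g_t .$$

The reset leaves it fixed, because it adds $\bar c_t-c_{i,t}$ to both $x_i$ and $e_i-\bar e$. So at time $t$ it equals $x_0-\eta\sum_{s\le t}\bar g_s$ for every $i$. Its average over $i$ is $\bar x_t$, which gives both claims. ∎

**Proof of Lemma 2.** Fix $i$, and put $a_t=|e_{i,t}|$ and $b=\eta\sqrt{(1-\delta_2)V_2}$. Since $|\eta r_{i,t}|\le b$, the triangle inequality and Definition 1 give

$$a_t\le a_{t-1}+b\quad\text{for all }t,\qquad a_t\le\rho(a_{t-1}+b)\quad\text{if }H\text{ divides }t .$$

For $t<H$, we get $a_t\le Hb$. For $t\ge H$, one of the last $H$ iterations, say the $k$th, performs a reset, so

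$$a_t\le\rho(a_{t-H}+kb)+(H-k)b\le\rho a_{t-H}+Hb .$$

Hence $M=\max_{0\le t\le T}a_t$ satisfies $M\le\rho M+Hb$. Therefore $M^2\le H^2b^2/(1-\rho)^2=K\eta^2V_2$. ∎

**Proof of Theorem 1.** Fix $t$, and put $u=\nabla F(\bar x_{t-1})$ and $h=\frac1n\sum_i\nabla F_i(x_{i,t-1})$. Then

$$|h-u|^2\le\frac{L^2}n\sum_i|e_{i,t-1}-\bar e_{t-1}|^2\le\frac{L^2}n\sum_i|e_{i,t-1}|^2\le K\eta^2L^2V_2. \tag{1}$$

The first step uses Jensen's inequality, Assumption 1 and Lemma 1. The second bounds a variance by a second moment. The third is Lemma 2.

By Assumption 2, $\bar g_t$ has conditional mean $h$, and $|\bar g_t|^2\le|h|^2+V_1/n$. Since $\bar x_t=\bar x_{t-1}-\eta\bar g_t$, smoothness and $\eta L\le1$ give

$$
\begin{aligned}
\frac2\eta\,\mathbb E\big[F(\bar x_t)-F(\bar x_{t-1})\big]
&\le-2\,\mathbb E\langle u,h\rangle+\eta L|h|^2+\frac{\eta LV_1}n\\
&\le-|u|^2+|h-u|^2+\frac{\eta LV_1}n .
\end{aligned}
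$$

Insert (1) and average over $t\in[T]$. The left side telescopes to at least $-2\Delta/(\eta T)$, which proves the theorem. ∎

### B.2 Linear speedup

**Proof of Corollary 1.** The chosen step size satisfies

$$\frac1\eta\le\frac{\sqrt{T/n}+(CT)^{1/3}}\gamma+L,\qquad \eta\le\gamma\sqrt{\frac nT},\qquad C\eta^2\le\frac{\gamma^2C^{1/3}}{T^{2/3}}. \tag{2}$$

Apply these to the three terms of Theorem 1, in order, using $K\le C$. ∎

### B.3 Momentum

**Proof of Theorem 2.** By induction, $|m_{i,t}|\le\sqrt{V_2}/(1-\beta)$. The same bound then holds for $|\beta m_{i,t}+g_{i,t}|$. Lemmas 1 and 2 use no property of the gradients except their second moments, so they apply to these directions, with $V_2/(1-\beta)^2$ in place of $V_2$. With $u$ and $h$ as above, (1) becomes

$$|h-u|^2\le K\lambda^2L^2V_2 .$$

We use the standard auxiliary sequence $y_t=\bar x_t-\lambda\beta^2\bar m_t$ (see [1, 12]). It starts at $x_0$. Since $\beta\bar m_{t-1}=\bar m_t-\bar g_t$,

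$$y_t-y_{t-1}=-\lambda\big[(1-\beta)(\beta\bar m_t+\bar g_t)+\beta^2\bar m_t-\beta(\bar m_t-\bar g_t)\big]=-\lambda\bar g_t .$$

Put $w=\nabla F(y_{t-1})-u$, so that $|w|\le\lambda L\beta^2\sqrt{V_2}/(1-\beta)$. Smoothness gives

$$
\begin{aligned}
\frac2\lambda\,\mathbb E\big[F(y_t)-F(y_{t-1})\big]-\frac{\lambda LV_1}n
&\le-2\,\mathbb E\langle u+w,h\rangle+\lambda L|h|^2\\
&=-|u|^2+|h-u|^2-2\,\mathbb E\langle w,h\rangle-(1-\lambda L)|h|^2\\
&\le-|u|^2+|h-u|^2+\frac{|w|^2}{1-\lambda L},
\end{aligned}
$$

where the last step completes the square. Insert the bounds on $|h-u|$ and $|w|$, average over $t\in[T]$, and use $F(y_T)\ge F(x_*)$. ∎

**Proof of Corollary 2.** The condition on $T$ gives $\lambda L\le\frac12$, so the bracket in Theorem 2 is at most $2C/(1-\beta)^2$. The inequalities (2) hold with $2$ in place of $L$. Applying them to the three terms of Theorem 2 gives the claim. ∎
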